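\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bn}[1]{[\![#1]\!]}

\title{\textbf{The exceptional parameters of Deshpande's test under association}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande's test of exponentiality against IFRA depends on a parameter $b\in(0,1)$. Let the sample come from a stationary associated sequence of exponential random variables with covariances $O(j^{-a})$, where $1<a<3/2$. We show that the test, studentized by a block estimator, has the nominal asymptotic size for all $b$ outside a set of Hausdorff dimension at most $3-2a$. No joint density is assumed. The bound is exact. We construct such a sequence for which the size tends to one along a subsequence, for every $b$ in a set of dimension $3-2a$ containing all rational $b$. Thus any $a>1$ suffices for almost every $b$, whereas the covariance condition of Garg and Dewan for this test corresponds to $a>21$.
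\end{abstract}

\section{Introduction}

A test for ageing often contains a constant which the user is free to choose. For independent observations, this choice affects the power of the test but not its asymptotic size. Under positive dependence it can decide whether the test is valid at all. This paper determines how large the set of bad choices can be for the test of \citet{D83}. We first recall the ageing class and the notion of dependence involved.

\begin{definition}
A life distribution $F$, with $\bar F=1-F$, has increasing failure rate average (IFRA) if $\bar F(bx)\ge \bar F(x)^b$ for all $x\ge0$ and $0<b<1$.
\end{definition}

\begin{definition}[\citealp{EPW}]
A sequence of random variables is associated if any two bounded coordinate-wise non-decreasing functions of finitely many of its terms have non-negative covariance.
\end{definition}

Deshpande fixes $b\in(0,1)$ and rejects exponentiality for large values of the U-statistic
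\begin{equation}\label{J}
J_{n,b}=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}I(X_i>bX_j).
\end{equation}

Central limit theorems for U-statistics of associated sequences were given by \citet{DP01,DP02}. \citet{GD15} treated kernels of bounded Hardy--Krause variation, and \citet{GD18a} treated differentiable kernels. For bounded variables, the latter paper assumes $\sum_j\Cov(X_1,X_j)^{1/3}<\infty$. \citet{BZ} use weighted empirical processes, with a covariance decay exponent above $(3+\sqrt{33})/2$. Discontinuous kernels are covered by \citet{DW}, but under strong mixing.

The kernel in \eqref{J} jumps across a line, and its Hardy--Krause variation is infinite. It was studied under association by \citet{GD18b}. They assume that the variables are bounded, that the joint densities up to order four are Lipschitz, and that $\sum_j\Cov(X_1,X_j)^{1/21}<\infty$. For covariances of order $j^{-a}$, this means $a>21$. They remark that boundedness, which excludes the exponential law, can be removed under stronger covariance conditions.

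We ask how far $a$ can be lowered, and for which $b$. For exponential marginals and $1<a<3/2$, the largest possible Hausdorff dimension of the set of bad $b$ turns out to be exactly $3-2a$. In this range no fixed value of $b$ is safe for all sequences, but a value drawn from a density is.

The upper bound rests on an $L^2$ estimate in $b$. Passing from such an estimate to the dimension of an exceptional set is a familiar step in the theory of projections \citep{K68,PS00}. The main work here is the estimate itself. It amounts to bounding the fourth powers of the empirical Fourier coefficients by means of pair covariances alone. Its proof extends the smoothing argument of \citet{BP} from indicators to random trigonometric polynomials. It also uses the proof of the large sieve due to \citet{G67}, and Nemirovski's device of replacing $\ell^1$ by a uniformly convex $\ell^q$ \citep[see][]{DGVW}. The bad set in our example is of the type that occurs in Jarn\'{\i}k's theorem on well approximable numbers \citep[see][]{F03}.

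Throughout, $\{X_n,n\ge1\}$ is strictly stationary and associated, with marginal distribution function $F$. We write $\dim$ for Hausdorff dimension and $C$ for a constant that may change from line to line.

Section \ref{CLT} states the limit theorems for $J_{n,b}$, and Section \ref{tests} applies them to the test. Section \ref{example} gives the example, and Section \ref{dis} is a short discussion. The proofs are in Section \ref{proofs}.

\section{Central limit theorem outside an exceptional set}\label{CLT}

Put
\[
\theta_b=\iint I(x>by)\,dF(x)\,dF(y),\qquad g_b(x)=\frac{F(x/b)+\bar F(bx)}2-\theta_b .
\]
Hoeffding's decomposition of \eqref{J} is
\begin{equation}\label{hoeff}
J_{n,b}=\theta_b+\frac2n\sum_{i=1}^ng_b(X_i)+R_n(b),
\end{equation}
where $R_n(b)$ is a degenerate U-statistic. We use two conditions.
\begin{itemize}
\item[(A1)] $X_1$ is positive and has a finite variance and a bounded density.
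\item[(A2)] $c_j:=\Cov(X_1,X_{1+j})\le C_0\,j^{-a}$ for all $j\ge1$.
\end{itemize}
For $\gamma>0$, let $\mathcal E_\gamma$ be the set of $b\in(0,1)$ for which it is not true that $n^\gamma R_n(b)\to0$ almost surely. This is a non-random set, determined by the law of the sequence.

\begin{theorem}\label{main}
Assume (A1) and (A2) with $0<a<2$.
\begin{itemize}
\item[(i)] For all $\varepsilon>0$ and $b_0\in(0,1)$,
\[
E\Big(\int_{b_0}^1R_n(b)^2\,db\Big)^{1/2}=O(n^{-a/2+\varepsilon}).
\]
\item[(ii)] If $a/3\le\gamma\le a/2$, then $\dim\mathcal E_\gamma\le3-a/\gamma$. If $\gamma<a/3$, then $\mathcal E_\gamma$ is empty.
\end{itemize}
\end{theorem}

Under (A1) the function $g_b$ is Lipschitz. When $a>1$, Newman's theorem (Lemma \ref{newman}) therefore applies to the linear term in \eqref{hoeff}, with
\[
\sigma_b^2=\Var g_b(X_1)+2\sum_{j\ge1}\Cov(g_b(X_1),g_b(X_{1+j})).
\]
Taking $\gamma=1/2$, and lowering $a$ if $a\ge2$, gives the following.

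\begin{corollary}\label{cor}
Assume (A1) and (A2) with $a>1$. For every $b\in(0,1)\setminus\mathcal E_{1/2}$,
\[
\sqrt n\,(J_{n,b}-\theta_b)\xrightarrow{\mathcal L}N(0,4\sigma_b^2)\quad\text{as }n\to\infty .
\]
The set $\mathcal E_{1/2}$ has dimension at most $3-2a$ if $a\le3/2$, and is empty if $a>3/2$.
\end{corollary}

\section{Testing exponentiality against IFRA alternatives}\label{tests}

The null hypothesis $H_0$ is that $F$ is exponential with an unknown mean. Under $H_0$, condition (A1) holds and $\theta_b=1/(1+b)$.

We estimate $\sigma_b$ as \citet{GD18b} do, by a plug-in version of the estimator of \citet{PS95}. Let $F_n$ be the empirical distribution function. Put $\hat\rho(x)=\{F_n(x/b)+1-F_n(bx)\}/2$ and $\bar\rho=n^{-1}\sum_{i\le n}\hat\rho(X_i)$. Take integer block lengths $\ell=\ell_n$ such that
\begin{equation}\label{ell}
\ell_n\to\infty,\qquad \ell_n=o(\sqrt n),
\end{equation}
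for example $\ell_n=\lfloor n^{1/3}\rfloor$, and set
\[
\hat\sigma_{n,b}=\frac{\sqrt{\pi/2}}{n-\ell+1}\sum_{j=0}^{n-\ell}\frac1{\sqrt\ell}\,\Big|\sum_{i=j+1}^{j+\ell}\big(\hat\rho(X_i)-\bar\rho\big)\Big| .
\]

\emph{Rejection criterion}: At nominal level $\alpha\in(0,1)$, the test rejects when
\[
\sqrt n\Big(J_{n,b}-\frac1{1+b}\Big)\ge2z_{1-\alpha}\,\hat\sigma_{n,b},
\]
where $z_{1-\alpha}$ is the standard normal quantile. Let $\alpha_n(b)$ be the probability of rejection.

\begin{theorem}\label{size}
Assume $H_0$, \eqref{ell}, and (A2) with $a>1$.
\begin{itemize}
\item[(i)] For every $b\in(0,1)$, $\hat\sigma_{n,b}\to\sigma_b$ in probability. Moreover, $\sigma_b>0$ for all but finitely many $b\in(0,1)$.
\item[(ii)] The set of $b\in(0,1)$ for which $\alpha_n(b)$ does not tend to $\alpha$ has dimension at most $3-2a$ if $a\le3/2$, and is finite if $a>3/2$.
\item[(iii)] If $b$ is drawn from a fixed density on $(0,1)$, independently of the data, then the probability of rejection tends to $\alpha$.
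\end{itemize}
\end{theorem}

\section{An example attaining the bound}\label{example}

\begin{theorem}\label{sharp}
Let $1<a<3/2$ and let $\mathcal B_0\subset(0,1)$ be countable. There exist a stationary associated sequence of standard exponential variables satisfying (A2), and a dense $G_\delta$ subset $\mathcal B$ of $(0,1)$ containing $\mathcal B_0$, with the following properties.
\begin{itemize}
\item[(i)] For each $b\in\mathcal B$, $\sqrt n\,\{J_{n,b}-1/(1+b)\}\to+\infty$ in probability along a subsequence. Under \eqref{ell}, $\limsup_n\alpha_n(b)=1$.
\item[(ii)] The intersection of $\mathcal B$ with each non-empty open subinterval of $(0,1)$ has dimension $3-2a$.
\end{itemize}
\end{theorem}

We describe the sequence here and verify its properties in Section \ref{proofs}. Parts of the logarithmic axis are cut into short cells, which are coloured periodically. Each observation chooses its cell independently. Its position within the cell depends only on the colour, and changes rarely in time. The statistic is biased when $\log(1/b)$ is just above a multiple of the period.

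\emph{Parameters.} We may assume that $\mathcal B_0$ is not empty. Let $s_1,s_2,\dots$ list each number $\log(1/b)$, $b\in\mathcal B_0$, infinitely often. Fix $\gamma_k\in(a/3,1/2)$ with $\gamma_k\to1/2$. Put $n_0=2$ and $\delta_0=1$. For $k\ge1$ and an integer $n_k\ge2$, define
\[
m_k=100n_k,\qquad q_k=\lceil n_k^{a-2\gamma_k}\rceil,\qquad
\delta_k=\frac{s_k}{q_k\lceil s_kn_k^{\gamma_k}/q_k\rceil+1/3},\qquad P_k=q_k\delta_k,
\]
and $\Delta_k=\delta_k\exp(-4^{k+1})$. Note that $q_k\ge2$. For fixed $k$ and $n_k\to\infty$, we have $\delta_k\sim n_k^{-\gamma_k}$ and $P_k\sim n_k^{a-3\gamma_k}\to0$. We can therefore choose $n_1,n_2,\dots$ successively so that
\begin{equation}\label{growth}
\begin{gathered}
\tfrac12n_k^{-\gamma_k}\le\delta_k\le n_k^{-\gamma_k},\qquad \delta_k\le1/n_{k-1},\qquad 32P_k\le\delta_{k-1},\\
n_k\ge n_{k-1}^{k+1},\qquad \Delta_k\sqrt{n_k}\ge k\,n_{k-1}.
\end{gathered}
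\end{equation}

\emph{Cells and colours.} The cells of level $k$ are the intervals
\[
[-4^k-j\delta_k,\,-4^k-(j-1)\delta_k),\qquad 1\le j\le\lfloor4^k/\delta_k\rfloor .
\]
The $j$th of them has colour $(k,\,j\bmod q_k)$. Their union $\mathcal Z_k$ lies in $[-2\cdot4^k,-4^k)$, at distance at least $4^k/2$ from every other $\mathcal Z_{k'}$.

\emph{The sequence.} Let $W_i$, $i\ge1$, be logarithms of standard exponential variables. For each colour $\kappa$, let $\zeta_i^\kappa$, $i\ge1$, be uniform on $(0,1)$. All these variables are independent. For $\kappa$ of level $k$, the variable
\[
V_i^\kappa=\big(\max\{\zeta^\kappa_i,\dots,\zeta^\kappa_{i+m_k-1}\}\big)^{m_k}
\]
is uniform on $(0,1)$. If $W_i$ lies in no cell, put $Y_i=W_i$. If it lies in a cell of colour $\kappa$, let $Y_i$ be the $V_i^\kappa$-quantile of the law of $W_1$ conditioned on that cell. Finally, put $X_i=e^{Y_i}$.

\emph{The bad parameters.} Set
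\begin{equation}\label{bad}
A_k=\bigcup_{l\ge0}\Big(lP_k+\frac{\delta_k}4,\ lP_k+\frac{\delta_k}2\Big),\qquad
\mathcal B=\{b:\log(1/b)\in A_k\text{ for infinitely many }k\}.
\end{equation}

\section{Discussion}\label{dis}

Theorems \ref{size} and \ref{sharp} show that $3-2a$ is the exact bound when $1<a<3/2$. With $\mathcal B_0=\mathbb Q\cap(0,1)$, a single sequence defeats every rational choice of $b$, including the value $1/2$ used in the simulations of \citet{GD18b}. For that same sequence the test is valid for almost every $b$.

Sharpness refers to the class of sequences restricted only by their marginal law and their covariances. Our example has ties, as do the moving minima in those simulations. Conditions on joint densities may give a smaller exceptional set.

We have not settled whether $\sum_jc_j<\infty$ alone gives validity for almost every $b$. The factor $n^\varepsilon$ in Theorem \ref{main} prevents our proof from reaching that case.

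\section{Proofs}\label{proofs}

\subsection{Auxiliary results}

Lipschitz constants of functions of several observations refer to the $\ell^1$ distance.

\begin{lemma}[\citealp{N80,N84}]\label{newman}
(i) Let $Z=(Z_1,\dots,Z_n)$ be associated with finite variances. Let $\phi,\psi$ have Lipschitz constants $L,L'$ and depend only on the coordinates in $D,D'$ respectively. Then
\[
|\Cov(\phi(Z),\psi(Z))|\le LL'\sum_{i\in D,\,j\in D'}\Cov(Z_i,Z_j).
\]
(ii) Suppose that $EX_1^2<\infty$, $\sum_jc_j<\infty$ and $h$ is Lipschitz. Then $n^{-1/2}\sum_{i\le n}\{h(X_i)-Eh(X_i)\}$ converges in law to $N(0,\sigma^2(h))$, and its variance tends to
\[
\sigma^2(h)=\Var h(X_1)+2\sum_{j\ge1}\Cov(h(X_1),h(X_{1+j}))\ge0.
\]
\end{lemma}

The next lemma follows from the Efron--Stein inequality \citep[Corollary 3.2]{BLM}. The countable case follows from the finite one by martingale convergence.

\begin{lemma}\label{ES}
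Let $\Phi$ be a bounded measurable function of countably many independent random elements. If changing the $i$th element changes $\Phi$ by at most $d_i$, then $\Var\Phi\le\sum_id_i^2$.
\end{lemma}

\begin{lemma}[{\citealp[Example 4.6]{F03}}]\label{cantor}
Let $K_0\supset K_1\supset\cdots$ be finite unions of disjoint compact intervals whose maximal length tends to zero. Suppose that each interval of $K_{k-1}$ contains at least $M_k\ge2$ intervals of $K_k$, separated by gaps of at least $\epsilon_k$, where $0<\epsilon_{k+1}<\epsilon_k$. Then
\[
\dim\bigcap_kK_k\ge\liminf_k\frac{\log(M_1\cdots M_{k-1})}{-\log(M_k\epsilon_k)} .
\]
\end{lemma}

We also need a smooth norm that controls $z^*_M$, the $M$th largest absolute coordinate of a vector $z$. We use a variant of the $K$-functional between $\ell^2$ and $\ell^\infty$.

\begin{lemma}\label{norm}
Let $0<\varepsilon<1/2$, $K=(1-\varepsilon)/\varepsilon$, and let $1\le M\le d$ be integers. There are a norm $\tn{\cdot}$ on $\mathbb R^d$ and a map $G:\mathbb R^d\to\mathbb R^d$ such that, for all $z,z'$,
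\begin{gather}
z_M^*/\sqrt2\le\tn z\le\|z\|_2/\sqrt M,\qquad \|G(z)\|_2\le\tn z/\sqrt M,\label{n1}\\
\|G(z)-G(z')\|_1\le Kd^{2\varepsilon}\|z-z'\|_\infty,\label{n2}\\
\tn{z+z'}^2\le\tn z^2+2\langle G(z),z'\rangle+K\tn{z'}^2.\label{n3}
\end{gather}
\end{lemma}

\begin{proof}
Put $q=1/(1-\varepsilon)$, so that $K=1/(q-1)$. Define $\|w\|_*^2=M\|w\|_2^2+\|w\|_q^2$, and let $\tn\cdot$ be the dual norm. For $1<q\le2$, \citet{BCL} give
\[
\tfrac12\big(\|w+w'\|_q^2+\|w-w'\|_q^2\big)\ge\|w\|_q^2+(q-1)\|w'\|_q^2 .
\]
By the parallelogram law, the same inequality holds for $\|\cdot\|_*$. Thus $\frac12\|w\|_*^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_*$.

Let $G(z)$ be the unique maximizer of $\langle w,z\rangle-\frac12\|w\|_*^2$. Then $G$ is the gradient of $\frac12\tn z^2$, and $\|G(z)\|_*=\tn z$. Strong convexity gives $(q-1)\|G(z)-G(z')\|_*^2\le\langle G(z)-G(z'),z-z'\rangle$, and so
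\[
\|G(z)-G(z')\|_*\le K\tn{z-z'}.
\]
Integration along a segment gives \eqref{n3}. Since $\|w\|_1\le d^\varepsilon\|w\|_*$, and dually $\tn z\le d^\varepsilon\|z\|_\infty$, we also get \eqref{n2}.

The last two bounds in \eqref{n1} follow from $\|w\|_*\ge\sqrt M\|w\|_2$. For the first, let $w$ carry the signs of the $M$ largest absolute coordinates of $z$ and vanish elsewhere. Then $\langle w,z\rangle\ge Mz_M^*$ and $\|w\|_*^2\le2M^2$.
\end{proof}

\subsection{Proofs of main results}

Until the end of the proof of Theorem \ref{main}, assume (A1) and (A2) with $0<a<2$. Put
\[
\lambda=1-a/4\in(1/2,1),\qquad \chi(y)=(1-|y|)_+ .
\]
The integer translates of $\chi$ sum to one. For integers $k$ and $T\ge1$, put $d=2T+1$. Let $\mathbf e(x)\in\mathbb R^d$ have the coordinates
\[
\chi(y)\cos ty\quad(0\le t\le T),\qquad\chi(y)\sin ty\quad(1\le t\le T),\qquad\text{where }y=\log x-k .
\]
Then
\begin{equation}\label{elip}
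\|\mathbf e(x)-\mathbf e(x')\|_\infty\le CTe^{-k}|x-x'| .
\end{equation}
In the next three lemmas, constants do not depend on $k$, $T$, $M$ or $n$.

\begin{lemma}\label{key}
Let $(X,Z_1,\dots,Z_n)$ be associated with finite variances, where $X$ has distribution $F$. Let $w$ be a bounded $\mathbb R^d$-valued map such that $\|w(z)-w(z')\|_1\le B\|z-z'\|_1$. Put $A=E\|w(Z)\|_2$ and $\bar c=\sum_i\Cov(X,Z_i)$. Then
\[
D:=E\langle w(Z),\mathbf e(X)-E\mathbf e(X)\rangle\le C\big\{(e^kTB\bar cA^2)^{1/3}+e^{-k}B\bar c\big\}.
\]
\end{lemma}

\begin{proof}
Let $Y=\log X-k$, and let $Y'$ be a copy of $Y$ independent of $Z$. Suppose that $\Phi(y,z)$ is continuous and piecewise smooth in $y$, and vanishes for $|y|\ge2$. Suppose also that $\partial_y\Phi$ is bounded and has Lipschitz constant $L$ in $z$. Then
\[
E\Phi(Y,Z)-E\Phi(Y',Z)=\int_{-2}^2\Cov\big(I(Y>y),\partial_y\Phi(y,Z)\big)\,dy .
\]
The functions $L\sum_iz_i\pm\partial_y\Phi(y,z)$ are non-decreasing in $z$. By association, the integrand is at most $L\Cov(I(Y>y),\sum_iZ_i)$ in absolute value. As a function of $X$, $\int_{-2}^2I(Y>y)\,dy$ has Lipschitz constant $e^{2-k}$. Lemma \ref{newman}(i) gives
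\begin{equation}\label{dec}
|E\Phi(Y,Z)-E\Phi(Y',Z)|\le e^{2-k}L\bar c .
\end{equation}

Write $\langle w(z),\mathbf e(x)\rangle=\chi(y)p_z(y)$, where $p_z$ is a trigonometric polynomial of degree at most $T$. Put $\beta=e^{-k}B\bar c$. The choice $\Phi=\chi p_z$ allows $L=2TB$, so
\begin{equation}\label{direct}
D\le C\beta T .
\end{equation}

For a second bound, we replace $\chi p_z$ by a majorant that varies more slowly in $y$. Take an integer $1\le r\le T$. For $|j|\le r$, let $I_j=[(j-1)/r,(j+1)/r]$, and define
\[
h_j(z)=\max_{y\in I_j}|p_z(y)|,\qquad\Phi(y,z)=\sum_{|j|\le r}h_j(z)\chi(ry-j).
\]
Then $\Phi\ge|\chi p_z|$. Each $h_j$ has Lipschitz constant $B$, so \eqref{dec} applies with $L=2rB$. Hence
\[
D\le E\Phi(Y,Z)+E\Phi(Y',Z)\le2E\Phi(Y',Z)+C\beta r .
\]
As in \citet{G67}, $h_j^2\le\frac r2\int_{I_j}p_z^2+2\int_{I_j}|p_zp_z'|$. The intervals $I_j$ lie in $[-\pi,\pi]$ and cover almost every point at most twice. By the Cauchy--Schwarz inequality and Parseval's identity, $\sum_jh_j(z)^2\le CT\|w(z)\|_2^2$. The density of $Y'$ is at most $Ce^k$ on $[-2,2]$, and so
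\[
E\Phi(Y',z)\le\frac{Ce^k}r\sum_jh_j(z)\le Ce^k\sqrt{T/r}\,\|w(z)\|_2 .
\]
We have shown that
\begin{equation}\label{major}
D\le C\big(e^kA\sqrt{T/r}+\beta r\big).
\end{equation}

If $\beta=0$, use \eqref{direct}. Otherwise put $r_0=(e^kA\sqrt T/\beta)^{2/3}$. If $r_0\ge T$, use \eqref{direct} again. If $r_0<T$, use \eqref{major} with $r=\max(1,\lceil r_0\rceil)$. In both cases $D\le C(\beta r_0+\beta)$, which is the assertion.
\end{proof}

\begin{lemma}\label{fourth}
Let $\xi_i=\mathbf e(X_i)-E\mathbf e(X_i)$ and $S_n=\xi_1+\dots+\xi_n$. For $0<\varepsilon<1/2$,
\[
E\|S_n\|_4^2\le CT^{1+3\varepsilon}n^{2\lambda}.
\]
\end{lemma}

\begin{proof}
Fix $1\le M\le d$ and take $\tn\cdot$, $G$ and $K$ from Lemma \ref{norm}. Put
\[
v_n=(E\tn{S_n}^2)^{1/2},\qquad\Lambda=T^{1/2+\varepsilon}M^{-1/4}.
\]
It suffices to prove that, for a constant $C_1$,
\begin{equation}\label{ind}
v_n\le C_1\Lambda n^\lambda .
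\end{equation}
Indeed, $\|z\|_4^2\le\sum_M\sqrt M\,(z_M^*)^2$, where $M$ runs through the powers of two in $[1,d]$. By \eqref{n1} and \eqref{ind}, each of these terms has mean at most $CT^{1+2\varepsilon}n^{2\lambda}$ when $z=S_n$. There are at most $CT^\varepsilon$ of them.

Since $\lambda>1/2$, we can fix an integer $L$ such that $2\sqrt{2KL}\,(2L)^{-\lambda}\le1/2$. Below, $C$ may depend on $L$ but not on $C_1$. We prove \eqref{ind} by induction on $n$. By \eqref{n1}, $\tn{\xi_i}\le C\Lambda$, which settles $n<2L$. Let $n\ge2L$.

\emph{Case 1: $e^{2k}\le\sqrt M\,n^{-a/2}$.} Let $\psi(x)=\min\{1,(2-x)_+\}$ and $s=\max(e^{k+1},j^{-a/4})$. For $j\ge1$, Lemma \ref{newman}(i) gives
\[
P(X_1\le e^{k+1},X_{1+j}\le e^{k+1})\le E\,\psi(X_1/s)\psi(X_{1+j}/s)\le Cs^2+\frac{c_j}{s^2}\le C(e^{2k}+j^{-a/2}).
\]
Thus the count $U=\sum_{i\le n}I(X_i\le e^{k+1})$ satisfies $EU^2\le C(n^2e^{2k}+n^{2\lambda})\le C\sqrt M\,n^{2\lambda}$. Since $\|S_n\|_\infty\le U+EU$, \eqref{n1} gives
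\[
v_n^2\le\frac{4d}M\,EU^2\le C\Lambda^2n^{2\lambda}.
\]

\emph{Case 2: $e^{2k}>\sqrt M\,n^{-a/2}$.} Put $m=\lfloor n/(2L)\rfloor$. Split $\{1,\dots,n\}$ into $2L$ consecutive blocks of length $m$ and fewer than $2L$ remaining indices. Let $\Sigma_l$ be the sum of $\xi_i$ over the first $l$ odd-numbered blocks, and put $u^2=\max_{l\le L}E\tn{\Sigma_l}^2$. By stationarity, $v_n\le2u+C\Lambda$.

For $i$ in the $l$th odd-numbered block, apply Lemma \ref{key} with $X=X_i$ and $w=G(\Sigma_{l-1})$. All indices in $\Sigma_{l-1}$ are at distance more than $m$ from $i$. By \eqref{n1}, \eqref{n2}, \eqref{elip} and (A2), we can take
\[
A\le u/\sqrt M,\qquad B\le CT^{1+2\varepsilon}e^{-k},\qquad\bar c\le C_0nm^{-a}\le Cn^{1-a}.
\]
Using $e^{-2k}<n^{a/2}/\sqrt M$, we obtain
\[
E\langle G(\Sigma_{l-1}),\xi_i\rangle\le C\big\{(\Lambda^4n^{1-a}u^2)^{1/3}+\Lambda^2n^{1-a/2}\big\}.
\]
Now apply \eqref{n3} to the odd-numbered blocks in turn, and sum the last bound over at most $n$ indices. With $x=\Lambda n^\lambda$, this and Young's inequality give
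\[
u^2\le KLv_m^2+C(x^{4/3}u^{2/3}+x^2)\le KLv_m^2+\tfrac12u^2+Cx^2 .
\]
Hence $v_n\le2\sqrt{2KL}\,v_m+Cx$. By the induction hypothesis and the choice of $L$, this is at most $(C_1/2+C)x$. So \eqref{ind} holds in both cases if $C_1$ is large enough.
\end{proof}

For finite signed measures $\mu,\mu'$ on $\mathbb R$, define
\[
Q(\mu,\mu';u)=\iint I(y-y'>u)\,\mu(dy)\,\mu'(dy').
\]
Let $\mu_k$ be the image of $\chi(y-k)\mu(dy)$ under $y\mapsto y-k$, and let $\hat\mu_k(t)=\int e^{ity}\mu_k(dy)$. Put
\[
[\mu]_k=\Big(\sum_{t\in\mathbb Z}\frac{|\hat\mu_k(t)|^4}{1+t^2}\Big)^{1/4},\qquad\bn\mu=\sum_{k\in\mathbb Z}[\mu]_k .
\]
For a finite set $D$ of indices, let $\nu_D$ be the sum of the unit masses at $\log X_i$, $i\in D$, minus its expectation. Write
\[
\nu_n=\nu_{\{1,\dots,n\}},\qquad Q_n(u)=Q(\nu_n,\nu_n;u),\qquad Q_N^*(u)=\max_{n\le N}|Q_n(u)| .
\]

\begin{lemma}\label{maximal}
Let $\mathcal I$ be a bounded interval and $\varepsilon>0$. For $N=2^p$, $p\ge0$,
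\[
E\|Q_N^*\|_{L^2(\mathcal I)}\le CN^{2\lambda+\varepsilon}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{bil}
\|Q(\mu,\mu';\cdot)\|_{L^2(\mathcal I)}\le C\bn\mu\,\bn{\mu'} .
\end{equation}
We have $Q(\mu,\mu';u)=\sum_{k,l}Q(\mu_k,\mu'_l;u-k+l)$. Fix $k$ and $l$, and let $\omega$ be the image of $\mu_k\otimes\mu_l'$ under $(y,y')\mapsto y-y'$. It is supported in $[-2,2]$, and $h(v):=Q(\mu_k,\mu'_l;v)=\omega((v,\infty))$. By the Cauchy--Schwarz inequality,
\[
\Omega:=\Big(\sum_{t\in\mathbb Z}\frac{|\hat\omega(t)|^2}{1+t^2}\Big)^{1/2}\le[\mu]_k[\mu']_l .
\]
For integers $t\ne0$,
\[
\int_{-\pi}^\pi h(v)e^{itv}\,dv=\frac{\hat\omega(t)-(-1)^t\hat\omega(0)}{it}.
\]
So $h$ is within $C\Omega$ of a constant in $L^2(-\pi,\pi)$. That constant is at most $C\Omega$ in absolute value, because $h=0$ on $(2,\pi)$. Outside $(-\pi,\pi)$ we have $|h|\le|\hat\omega(0)|\le\Omega$. Hence the $L^2$ norm of $h$ on any translate of $\mathcal I$ is at most $C\Omega$. Summing over $k$ and $l$ gives \eqref{bil}.

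\emph{Step 2.} We show that
\begin{equation}\label{second}
E\bn{\nu_n}^2\le Cn^{2\lambda+\varepsilon}.
\end{equation}
The coordinates of $S_n=S_n^{k,T}$ are the real and imaginary parts of the Fourier coefficients of $(\nu_n)_k$ of orders $0,\dots,T$. Therefore
\[
[\nu_n]_k^2\le C\sum_{T=1,2,4,\dots}T^{-1}\|S_n^{k,T}\|_4^2 .
\]
For $T\le n^2$, use Lemma \ref{fourth} with a small $\varepsilon'$. For $T>n^2$, use $\|S_n\|_4^2\le C\sqrt T\,n^2$. This gives $E[\nu_n]_k^2\le Cn^{2\lambda+6\varepsilon'}$, uniformly in $k$.

By (A1), $P(|\log X_1-k|\le1)\le Ce^{-|k|}$. Bounding the Fourier coefficients by the total variation, we also get $E[\nu_n]_k^2\le Cn^2e^{-|k|}$. By Minkowski's inequality,
\[
(E\bn{\nu_n}^2)^{1/2}\le C\sum_k\min\big(n^{\lambda+3\varepsilon'},\,ne^{-|k|/2}\big)\le Cn^{\lambda+4\varepsilon'},
\]
and \eqref{second} follows.

\emph{Step 3.} We use the Rademacher--Menshov decomposition. For $0\le j\le p$, let $\mathcal D_j$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of length $2^j$. Each set $\{1,\dots,n\}$, $n\le N$, is a disjoint union of blocks, with at most one from each $\mathcal D_j$. By bilinearity,
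\[
Q_N^*(u)\le\sum_{j,l=0}^p\Big(\sum_{D\in\mathcal D_j}\sum_{D'\in\mathcal D_l}Q(\nu_D,\nu_{D'};u)^2\Big)^{1/2}.
\]
Put $\Theta_j=(\sum_{D\in\mathcal D_j}\bn{\nu_D}^2)^{1/2}$. By \eqref{bil}, $\|Q_N^*\|_{L^2(\mathcal I)}\le C(\sum_j\Theta_j)^2$. By \eqref{second} and stationarity, $E\Theta_j^2\le CN2^{j(2\lambda+\varepsilon-1)}$. Since $2\lambda>1$, Minkowski's inequality and summation of a geometric series finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $b=e^u$, with $\theta_b$ defined by the same formula for all $b>0$,
\begin{equation}\label{Qn}
Q_n(u)=\sum_{i,j\le n}\big\{I(X_i>bX_j)-F(X_i/b)-\bar F(bX_j)+\theta_b\big\}.
\end{equation}
The terms with $i\ne j$ sum to $n(n-1)R_n(b)$, and so
\begin{equation}\label{diag}
|Q_n(u)-n(n-1)R_n(b)|\le2n .
\end{equation}
As $2\lambda=2-a/2$, part (i) follows from Lemma \ref{maximal}.

For (ii), it is enough to consider $u$ in a bounded interval $\mathcal I$. Let $\mathcal I^+$ be its neighbourhood of radius one. For $N=2^p$, put $f_N(u)=N^{-2}EQ_N^*(u)$. By Minkowski's inequality and Lemma \ref{maximal},
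\begin{equation}\label{fN}
\int_{\mathcal I^+}f_N(u)^2\,du\le CN^{-a+2\varepsilon}.
\end{equation}

The indicators in \eqref{Qn} are non-increasing in $u$. On $\mathcal I^+$, the sum of the other terms has Lipschitz constant at most $L_N=CN\sum_{i\le N}(1+X_i)$, for every $n\le N$. For $u\in\mathcal I$ and $0<v\le1$, it follows that
\[
Q_n(u+v)-L_Nv\le Q_n(u)\le Q_n(u-v)+L_Nv .
\]
Hence there is a constant $C_2>0$ such that
\begin{equation}\label{oneside}
f_N(u)\le f_N(u-v)+f_N(u+v)+C_2v .
\end{equation}

Fix $\gamma'>\gamma$. Put $s=N^{-\gamma'}$ and $E_N=\{u\in\mathcal I:f_N(u)>2C_2s\}$. If $u\in E_N$, then \eqref{oneside}, applied for $0<v\le s$, gives
\[
\int_{u-s}^{u+s}f_N^2\ge C_2^2s^3/2 .
\]
By \eqref{fN}, a $2s$-separated subset of $E_N$ has at most $CN^{3\gamma'-a+2\varepsilon}$ points. So $E_N$ is covered by that many intervals of length $4N^{-\gamma'}$.

Let $E_\infty=\limsup_pE_{2^p}$. If $3\gamma'-a+2\varepsilon<0$, then $E_\infty$ is empty. Otherwise, summing over $p$ shows that $E_\infty$ has zero $t$-dimensional Hausdorff measure for every $t>3-(a-2\varepsilon)/\gamma'$.

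For $u\in\mathcal I\setminus E_\infty$, we have $\sum_p2^{p\gamma}f_{2^p}(u)<\infty$. Thus $N^{\gamma-2}Q_N^*(u)\to0$ almost surely along $N=2^p$. By \eqref{diag}, and since $\gamma<1$, we get $e^u\notin\mathcal E_\gamma$. Letting $\gamma'\downarrow\gamma$ and $\varepsilon\downarrow0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
By scale invariance we may take $EX_1=1$. Put $\tau=1+2\sum_jc_j$, so that $\Var(X_1+\dots+X_n)\le n\tau$.

\emph{Consistency.} Let $\tilde\sigma_{n,b}$ be defined like $\hat\sigma_{n,b}$, with $g_b(X_i)$ in place of $\hat\rho(X_i)-\bar\rho$. By Lemma \ref{newman}(ii) and uniform integrability, $E\tilde\sigma_{n,b}\to\sigma_b$. As a function of the sample, $\tilde\sigma_{n,b}$ has Lipschitz constant $O(\sqrt\ell/n)$. Its variance is therefore $O(\ell/n)$, by Lemma \ref{newman}(i). Moreover,
\[
|\hat\sigma_{n,b}-\tilde\sigma_{n,b}|\le C\sqrt\ell\,\Big(\|F_n-F\|_\infty+\Big|\frac1n\sum_{i\le n}g_b(X_i)\Big|\Big),
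\]
and the last average is $O_P(n^{-1/2})$. In view of \eqref{ell}, it remains to show that $E\|F_n-F\|_\infty=O(n^{-1/4})$.

Let $r=n^{-1/4}$, $\psi_j(x)=\min\{1,(x/r-j)_+\}$ and $\bar\psi_j=n^{-1}\sum_{i\le n}\psi_j(X_i)$. The variables $\bar\psi_j$, $j\ge0$, are non-negatively correlated, and their sum is the sample mean divided by $r$. Hence $\sum_j\Var\bar\psi_j\le\tau/(nr^2)$. For $jr\le x<(j+1)r$ we have $\psi_{j+1}\le I(\cdot>x)\le\psi_{j-1}$, where $\psi_{-1}=1$ on $(0,\infty)$. It follows that
\[
E\|F_n-F\|_\infty\le E\sup_j|\bar\psi_j-E\bar\psi_j|+3r\le\frac{\sqrt\tau}{r\sqrt n}+3r=O(n^{-1/4}).
\]

\emph{Positivity.} Up to an additive constant, $2g_b(x)=e^{-bx}-e^{-x/b}$. The functional $\sigma(\cdot)$ of Lemma \ref{newman} is a seminorm, and $\sigma^2(e^{-bx})\le b^2\tau$. By association,
\[
\sigma^2(e^{-x/b})\ge\Var e^{-X_1/b}=\frac b{(b+2)(b+1)^2}\ge\frac b{12}.
\]
So $\sigma_b>0$ for $b<1/(12\tau)$.

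Let $\Gamma_j(x,y)=\Cov(I(X_1>x),I(X_{1+j}>y))$ and $\Gamma=\Gamma_0+2\sum_{j\ge1}\Gamma_j$. Then $\Gamma\ge0$. Hoeffding's covariance identity gives $\iint\Gamma=\tau$ and
\[
4\sigma_b^2=\int_0^\infty\!\!\int_0^\infty(b^{-1}e^{-x/b}-be^{-bx})(b^{-1}e^{-y/b}-be^{-by})\,\Gamma(x,y)\,dx\,dy .
\]
The right side is analytic in the half-plane $\operatorname{Re}b>0$ and is not identically zero. It therefore has finitely many zeros in $[1/(12\tau),1]$. This proves (i).

If $b\notin\mathcal E_{1/2}$ and $\sigma_b>0$, then Corollary \ref{cor} and Slutsky's theorem give $\alpha_n(b)\to\alpha$. This proves (ii). The set in (ii) has Lebesgue measure zero, so (iii) follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We use the notation of Section \ref{example}, and write $\zeta$ for the family of all $\zeta_i^\kappa$. The density of $W_1$ is $\varphi(y)=\exp(y-e^y)\le1$. For $y\le0$, it satisfies $e^{y-1}\le\varphi(y)\le e^y$ and $|(\log\varphi)'(y)|\le1$.

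\emph{Step 1: the sequence satisfies the assumptions.} The sequence is stationary, and $Y_i$ has the same law as $W_i$. So $X_i$ is standard exponential. For fixed $\zeta$, the map $W_i\mapsto Y_i$ sends each cell to a point of that cell and fixes all other points. It is therefore non-decreasing. Also, $Y_i$ is non-decreasing in $\zeta$. Non-decreasing functions of independent variables are associated, and so are their limits in law \citep{EPW}. Using the first $k$ levels only and letting $k\to\infty$, we see that $\{X_i\}$ is associated.

Let $\pi_\kappa$ be the probability that $W_1$ falls in a cell of colour $\kappa$. If $\kappa$ has level $k$, then $\pi_\kappa\le\delta_k\sum_{l\ge0}e^{-lP_k}\le2/q_k$, because $P_k\le1$. Thus
\begin{equation}\label{cost}
\sum_{\kappa\text{ of level }k}(\pi_\kappa\delta_k)^2\le4\delta_k^2/q_k\le4n_k^{-a}.
\end{equation}
Given $\zeta$, the $X_i$ are independent, and $E(X_i\mid\zeta)$ is a constant plus a sum $\sum_\kappa h_\kappa(V_i^\kappa)$. For $\kappa$ of level $k$, the function $h_\kappa$ has oscillation at most $\pi_\kappa\delta_k$. Different colours are independent, and $V_1^\kappa$ is independent of $V_{1+j}^\kappa$ when $j\ge m_k$. By \eqref{cost} and \eqref{growth},
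\[
c_j\le\sum_{k:\,m_k>j}4n_k^{-a}\le Cj^{-a}.
\]

For Steps 2 and 3, fix $b\in\mathcal B$ and put $s=\log(1/b)$. Take a large $k$ such that $s\in A_k$. Write $s=lP_k+\rho\delta_k$, where $l\ge0$ is an integer and $1/4<\rho<1/2$, and put $n=n_k$. Note that $X_i>bX_j$ if and only if $Y_j-Y_i<s$.

\emph{Step 2: the mean.} Let $i,j\le n$ be distinct. Construct $Y_j'$ from $W_j$ and an independent copy of $\zeta$, so that $P(Y_j'-Y_i<s)=\theta_b$. We compare the probabilities of $\{Y_j-Y_i<s\}$ and $\{Y_j'-Y_i<s\}$ given $(W_i,W_j)$. They can differ only when $W_i$ and $W_j$ lie in cells of one colour, of some level $k'$ with $|i-j|<m_{k'}$.

Levels $k'<k$ concern a proportion at most $2m_{k-1}/(n-1)$ of the pairs $(i,j)$. Levels $k'>k$ matter only when $|W_j-W_i-s|\le2\delta_{k+1}$. This has probability at most $4\delta_{k+1}\le4/n$.

Now let $k'=k$. The cell of $W_j$ is the cell of $W_i$ shifted by $l'P_k$, for an integer $l'$. If $l'\ne l$, then $|s-l'P_k|>\delta_k$, because $q_k\ge2$. The cells then determine both events, and the two probabilities agree.

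Suppose that $l'=l$. Rescale both cells to $[0,1]$, and let $y_i,y_j,y_j'$ be the positions of $Y_i,Y_j,Y_j'$. The two events become $\{y_j-y_i<\rho\}$ and $\{y_j'-y_i<\rho\}$. The rescaled densities lie between $e^{-\delta_k}$ and $e^{\delta_k}$, so $y_i=V_i^\kappa+O(\delta_k)$ and $y_j=V_j^\kappa+O(\delta_k)$. For large $k$, the first event therefore occurs whenever $V_i^\kappa=V_j^\kappa$. This has probability
\[
\frac{m_k-|i-j|}{m_k+|i-j|}>0.98 .
\]
The second event fails whenever $y_j'-y_i\ge1/2$, which has probability $1/8+O(\delta_k)$. So the first probability exceeds the second by at least $1/10$.

The case $l'=l$ involves at least $(4^k-1-s)/\delta_k$ pairs of cells. Each cell of level $k$ has probability at least $\delta_k\exp(-2\cdot4^k-1)$. For large $k$, this case thus has probability at least $\Delta_k$. Altogether,
\begin{equation}\label{bias}
EJ_{n,b}-\theta_b\ge\Delta_k/10-Cn_{k-1}/n .
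\end{equation}

\emph{Step 3: the variance.} Changing one observation changes $J_{n,b}$ by at most $2/n$. By Lemma \ref{ES}, $\Var(J_{n,b}\mid\zeta)\le4/n$. We next apply that lemma to $\Phi=E(J_{n,b}\mid\zeta)$, grouping $\zeta$ into independent elements of two kinds.

An element of the first kind consists of all $\zeta_i^\kappa$ with a fixed $i$ and with $\kappa$ of level less than $k$. It affects at most $m_{k-1}$ observations, and so changes $\Phi$ by at most $2m_{k-1}/n$. At most $n+m_{k-1}$ such elements have any effect.

An element of the second kind is the whole sequence $(\zeta_i^\kappa)_{i\ge1}$, for one colour $\kappa$ of level $k'\ge k$. It can affect $I(Y_j-Y_i<s)$ only if one of $W_i,W_j$ has colour $\kappa$. If the other lies in a cell of a different level, the indicator does not depend on $\zeta$, since $4^{k'}/2>s$. Otherwise $Y_i$ and $Y_j$ are within $\delta_{k'}$ of $W_i$ and $W_j$, and a change requires $|W_j-W_i-s|\le2\delta_{k'}$. So this element changes $\Phi$ by at most $8\pi_\kappa\delta_{k'}$.

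By \eqref{cost}, and since $a>1$,
\begin{equation}\label{var}
\Var J_{n,b}\le\frac4n+\frac{Cn_{k-1}^2}n+C\sum_{k'\ge k}n_{k'}^{-a}\le\frac{Cn_{k-1}^2}n .
\end{equation}
By \eqref{growth}, \eqref{bias} and \eqref{var}, the variable $\sqrt n\,(J_{n,b}-\theta_b)/n_{k-1}$ has mean at least $k/10-C$ and variance at most $C$. Chebyshev's inequality gives the first assertion of (i), along the $n_k$ for which $s\in A_k$. The second assertion follows because $\hat\sigma_{n,b}$ is bounded in probability, by Theorem \ref{size}(i).

\emph{Step 4: the set $\mathcal B$.} The sets $A_k$ in \eqref{bad} are open, so $\mathcal B$ is a $G_\delta$ set. By the choice of $\delta_k$, the number $s_k$ is a multiple of $P_k$ plus $\delta_k/3$. Hence $s_k\in A_k$, and $\mathcal B_0\subset\mathcal B$. By part (i) and Corollary \ref{cor}, $\mathcal B\subset\mathcal E_{1/2}$, so $\dim\mathcal B\le3-2a$.

Call the closed middle half of a component of $A_k$ a $k$-interval. These intervals have length $\delta_k/8$ and period $P_k$, and the gaps between them exceed $P_k/2$. By \eqref{growth}, each $(k-1)$-interval contains at least
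\[
M_k=\lfloor\delta_{k-1}/(16P_k)\rfloor\ge2
\]
of them. Any non-empty open interval in $(0,\infty)$ contains a $k_0$-interval for some $k_0$. Starting from it, retain at each stage the $k$-intervals that lie in a retained $(k-1)$-interval. The resulting Cantor set lies in $A_k$ for all $k\ge k_0$.

By \eqref{growth},
\[
\log M_k=\big(\tfrac32-a+o(1)\big)\log n_k,\qquad-\log(M_{k+1}P_{k+1}/2)=\big(\tfrac12+o(1)\big)\log n_k .
\]
Lemma \ref{cantor} shows that the Cantor set has dimension at least $3-2a$. The map $s\mapsto e^{-s}$ preserves dimension. This proves (ii), and also shows that $\mathcal B$ is dense.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Bagai and Prakasa Rao(1991)]{BP}
Bagai, I. and Prakasa Rao, B.L.S. (1991). Estimation of the survival function for stationary associated processes. \emph{Statist. Probab. Lett.} 12, 385--391.

\bibitem[Ball et~al.(1994)]{BCL}
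Ball, K., Carlen, E.A. and Lieb, E.H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.

\bibitem[Beutner and Z\"ahle(2012)]{BZ}
Beutner, E. and Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli} 18, 803--822.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Dehling and Wendler(2010)]{DW}
Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101, 126--137.

\bibitem[Deshpande(1983)]{D83}
Deshpande, J.V. (1983). A class of tests for exponentiality against increasing failure rate average alternatives. \emph{Biometrika} 70, 514--518.

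\bibitem[Dewan and Prakasa Rao(2001)]{DP01}
Dewan, I. and Prakasa Rao, B.L.S. (2001). Asymptotic normality for U-statistics of associated random variables. \emph{J. Statist. Plann. Inference} 97, 201--225.

\bibitem[Dewan and Prakasa Rao(2002)]{DP02}
Dewan, I. and Prakasa Rao, B.L.S. (2002). Central limit theorem for U-statistics of associated random variables. \emph{Statist. Probab. Lett.} 57, 9--15. Corrigendum: 106 (2015), 147--148.

\bibitem[D\"umbgen et~al.(2010)]{DGVW}
D\"umbgen, L., van de Geer, S.A., Veraar, M.C. and Wellner, J.A. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.

\bibitem[Esary et~al.(1967)]{EPW}
Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

\bibitem[Falconer(2003)]{F03}
Falconer, K. (2003). \emph{Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed. Wiley.

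\bibitem[Gallagher(1967)]{G67}
Gallagher, P.X. (1967). The large sieve. \emph{Mathematika} 14, 14--20.

\bibitem[Garg and Dewan(2015)]{GD15}
Garg, M. and Dewan, I. (2015). On asymptotic behavior of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 105, 209--220.

\bibitem[Garg and Dewan(2018a)]{GD18a}
Garg, M. and Dewan, I. (2018a). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 132, 7--16. arXiv:1411.3083.

\bibitem[Garg and Dewan(2018b)]{GD18b}
Garg, M. and Dewan, I. (2018b). Testing for exponentiality for stationary associated random variables. arXiv:1809.01223.

\bibitem[Kaufman(1968)]{K68}
Kaufman, R. (1968). On Hausdorff dimension of projections. \emph{Mathematika} 15, 153--155.

\bibitem[Newman(1980)]{N80}
Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

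\bibitem[Newman(1984)]{N84}
Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.

\bibitem[Peligrad and Suresh(1995)]{PS95}
Peligrad, M. and Suresh, R. (1995). Estimation of variance of partial sums of an associated sequence of random variables. \emph{Stochastic Process. Appl.} 56, 307--319.

\bibitem[Peres and Schlag(2000)]{PS00}
Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102, 193--251.

\end{thebibliography}
}

\end{document}
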